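\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Revenue Bounds\\ for Convex Surrogate Pricing Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller who sets prices by minimizing a convex loss on transaction
data. \citet{biggs} showed that the hinge pricing loss, which prices at a
fraction $c$ of the expected valuation, earns a guaranteed share of the optimal
revenue when the survival function of valuations is log-concave. The share is
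about $0.7715$ for the best $c$. We give a short, self-contained proof of this
theorem for every $0<c\le 1$. Earlier analyses treat underpricing and
overpricing separately. We instead choose the unit of money so that the revenue
ratio is exactly a ratio of two values of $xe^{-x}$. In this unit the expected
valuation lies in an explicit interval, and its two endpoints give the two
terms of the bound. The same choice of unit proves Biggs's theorem for the
quantile pricing loss and sharpens it to a tight bound.
\end{abstract}

\section{Introduction}

Sales records show which price a customer saw and whether the customer bought,
but not how much the customer was willing to pay. \citet{biggs} introduced two
convex loss functions, the hinge and quantile pricing losses, that turn such
records directly into a pricing policy. The main theorem of that paper bounds
the revenue of the hinge policy against that of a seller who knows the
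valuation distribution. A second theorem does the same for the quantile
policy.\footnote{Theorem numbers, descriptions of proofs and open questions
refer to the arXiv version. We have not compared them with the 2026 journal
version.}

The hinge bound is the minimum of two expressions that look unrelated and were
derived by different arguments. We show that they come from one function
evaluated at the two ends of one interval. Write $p_h$ for the hinge price,
$p^*$ for the optimal price and $\mu$ for the expected valuation. Measure money
so that the chord of the log-survival function between $p_h$ and $p^*$ has
slope $-1$. Then the revenue function $\R$ satisfies
\[
\frac{\R(p_h)}{\R(p^*)}=\frac{c\mu\,e^{-c\mu}}{p^*e^{-p^*}},
\qquad\text{where}\qquad 1-e^{-p^*}\le\mu\le 1+p^* .
\]
The theorem follows because $xe^{-x}$ is unimodal.

\section{Contributions}

\begin{itemize}
\item \textbf{One argument for both terms:} We prove Theorem 1 of
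\citet{biggs} under the same assumptions and with the same bound. The proof
never asks whether $p_h$ is above or below $p^*$. It needs no derivative of the
survival function and no numerical step, and the only outside results it uses
are the inequalities of Jensen and Markov.

\item \textbf{A sharper quantile bound:} The same device proves Theorem 2 of
\citet{biggs}, with its second term improved to $1-\tau$.

\item \textbf{Tightness:} Both of our bounds are exact for every parameter
value. For the quantile loss this settles the range $0.209<\tau<0.5$ that Biggs
left open. It also shows that, after tuning, the quantile loss has the better
worst case of the two.
\end{itemize}

\section{Other related literature}

Bounding a log-concave survival function by an exponential that crosses it is a
standard technique in reliability theory \citep{bm,bp}. The fact that such a
function is at least $1/e$ at the mean, and its proof by Jensen's inequality,
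come from that literature; we reproduce the proof in Lemma~\ref{lem:mean}.
Similar comparisons are used for pricing with limited information by
\citet{hmr} and \citet{abb}.

The closest work concerns pricing at a discounted mean, which arises in other
models too. Before \citet{biggs}, \citet[Theorem 4.1]{fhl} analyzed a mechanism
that, for these distributions, amounts to posting $0.824$ times the mean. They
obtained an approximation factor of about $1.296$. \citet{ttw} reduce the
worst-case analysis of any monotone pricing policy to two parametric families
of distributions, and report a ratio of $0.771$ for the discounted mean.
Section~\ref{sec:compare} compares these arguments with ours.

\section{Model}

We use the model of \citet{biggs}. A customer with features $X$ and valuation
$V$ is offered a price $P$ drawn from a known density $\phi(\cdot|X)$. The
seller records $X$, $P$ and $Y=Y(P)$, where $Y(p)=\mathbf{1}\{p\le V\}$. All
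probabilities and expectations below are conditional on a fixed $X$.

\begin{assumption}[Overlap and ignorability]\label{as:data}
For all $p\ge0$, $\phi(p|X)>0$ and $Y(p)$ is independent of $P$ given $X$.
\end{assumption}

\begin{assumption}[Log-concavity]\label{as:lc}
$\Prob(V>0)=1$, and $v\mapsto\Prob(V>v)$ is log-concave on $[0,\infty)$.
\end{assumption}

Write
\[
S(v)=\Prob(V\ge v),\qquad \R(p)=pS(p),\qquad
\mu=\E[V]=\int_0^\infty S(v)\,dv,\qquad \rho(x)=xe^{-x}.
\]
The function $S(v)=\lim_{\theta\uparrow1}\Prob(V>\theta v)$ is also
log-concave. Thus $H=-\ln S$ is convex, with values in $[0,\infty]$ and
$H(0)=0$. In particular $S$ decays at least exponentially, so all integrals
below are finite. Since $\R$ is upper semicontinuous, it has a maximizer $p^*$,
and Markov's inequality gives $0<\R(p^*)\le\mu$.

\subsection{Choosing the unit of money}

Multiplying all valuations and prices by the same positive constant preserves
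log-concavity and revenue ratios. We may therefore choose the unit in which
they are measured.

\begin{lemma}\label{lem:unit}
Let $p\ne p^*$ be a price with $0<S(p)<1$. In a suitable unit of money there is
a constant $K>0$ such that $S(v)=Ke^{-v}$ at $v=p$ and $v=p^*$, and hence
\begin{equation}\label{eq:ratio}
\frac{\R(p)}{\R(p^*)}=\frac{\rho(p)}{\rho(p^*)}.
\end{equation}
Moreover, $S(v)\ge Ke^{-v}$ strictly between these two prices, and
$S(v)\le Ke^{-v}$ for all other $v\ge0$.
\end{lemma}

\begin{proof}
By convexity, the chord of $H$ between $p$ and $p^*$ has slope
$\lambda\ge H(p)/p>0$. Multiply valuations and prices by $\lambda$. The chord
now lies on a line $v\mapsto v-\ln K$. A convex function lies below such a line
between the endpoints of the chord, and above it elsewhere.
\end{proof}

\section{Pricing hinge loss function}

\begin{definition}[\citealp{biggs}]
For $0<c\le1$, a proposed price $\pi\ge0$ incurs the hinge loss
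\[
L^h_c(\pi,Y,P)=\frac{cY(P-\pi)^++(1-cY)(\pi-P)^+}{\phi(P|X)}.
\]
\end{definition}

\subsection{Characterization of the pricing policy}

Let $p_h$ minimize the expected hinge loss. Biggs identified this price, and we
include the calculation for completeness.

\begin{lemma}\label{lem:hinge}
$p_h=c\mu$.
\end{lemma}

\begin{proof}
The numerator of the loss equals $(\pi-P)^++cY(P-\pi)$. By
Assumption~\ref{as:data}, the expected loss is
$\int_0^\infty[(\pi-p)^++cS(p)(p-\pi)]\,dp=\pi^2/2-c\mu\pi+\text{constant}$.
\end{proof}

\subsection{Expected revenue bounds}

We now state the main theorem. We write infima where Biggs writes minima,
because they are not attained for every $c$.

\begin{theorem}[{\citealp[Theorem 1]{biggs}}]\label{thm:hinge}
For $0<c\le1$, we have $\R(p_h)/\R(p^*)\ge\min\{A(c),B(c)\}$, where
\[
A(c)=\inf_{z\le-2c}\frac{cz\,e^{-z(\frac1c-1)-1}}{z+c},\qquad
B(c)=\inf_{0<f<1}\frac{c(f-1)e^{c(f-1)}}{f\ln f}.
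\]
\end{theorem}

Substituting $z=-c(1+t)$ and $f=e^{-t}$ gives the two terms a common form:
\begin{equation}\label{eq:AB}
A(c)=\inf_{t\ge1}\frac{\rho\bigl(c(1+t)\bigr)}{\rho(t)},\qquad
B(c)=\inf_{t>0}\frac{\rho\bigl(c(1-e^{-t})\bigr)}{\rho(t)}.
\end{equation}
Letting $t\downarrow0$ shows that $B(c)\le c$. Comparing \eqref{eq:AB} with
\eqref{eq:ratio}, we see that it remains to locate $\mu$.

\begin{lemma}\label{lem:mean}
In the setting and unit of Lemma~\ref{lem:unit}, if $p\le\mu$, then
$1-e^{-p^*}\le\mu\le1+p^*$.
\end{lemma}

\begin{proof}
Taking $v=0$ in Lemma~\ref{lem:unit} gives $K\ge1$. So $S(v)\ge e^{-v}$ holds
at $v=0$ and $v=p^*$, and by log-concavity on all of $[0,p^*]$. Integrating
gives the lower bound.

For the upper bound, note that $\Prob(H(V)\ge x)\le e^{-x}$ for $x\ge0$.
Indeed, the set $\{v:H(v)\ge x\}$ is an increasing union of half-lines
$[v,\infty)$, each of probability $S(v)\le e^{-x}$. Jensen's inequality then
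gives $H(\mu)\le\E[H(V)]\le1$. We may assume $\mu\ge p^*$. Since also
$\mu\ge p$, Lemma~\ref{lem:unit} yields
\[
e^{-1}\le S(\mu)\le Ke^{-\mu}=S(p^*)\,e^{p^*-\mu}\le e^{p^*-\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hinge}]
We have $S(p_h)\ge\Prob(V\ge\mu)>0$. If $p_h=p^*$, the ratio is $1$. If
$S(p_h)=1$, it is $c\mu/\R(p^*)\ge c$. Both values are at least $B(c)$.

Otherwise, use the unit of Lemma~\ref{lem:unit} with $p=p_h$, and put
$t=\max\{p^*,1\}$. By Lemma~\ref{lem:mean},
\[
c(1-e^{-p^*})\le p_h\le c(1+t).
\]
The function $\rho$ increases on $[0,1]$ and decreases on $[1,\infty)$. Hence
its minimum over an interval is at an endpoint, and $\rho(p^*)\le\rho(t)$. By
\eqref{eq:ratio} and \eqref{eq:AB},
\[
\frac{\R(p_h)}{\R(p^*)}=\frac{\rho(p_h)}{\rho(p^*)}
\ge\min\left\{\frac{\rho\bigl(c(1+t)\bigr)}{\rho(t)},\;
\frac{\rho\bigl(c(1-e^{-p^*})\bigr)}{\rho(p^*)}\right\}
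\ge\min\{A(c),B(c)\}.\qedhere
\]
\end{proof}

The bound is the same function of $c$ as in \citet{biggs}, where it is
evaluated numerically as $0.7715$ at $c=0.8234$.

\subsection{Comparison with earlier proofs}\label{sec:compare}

For $p_h<p^*$, \citet{biggs} combines a chord estimate with an auxiliary
monotonicity lemma. For $p_h>p^*$, that proof takes a tangent to $\ln S$ at
$p_h$, maximizes the revenue of the resulting envelope, and works through three
regimes. This leaves a third term, $(c+1)e^{-c}$, which is removed by a
numerical comparison. Our proof has no envelope, regimes or third term.

The argument of \citet{fhl} is closest to ours in its ingredients: log-concave
interpolation, a chord estimate of the mean, and $S(\mu)\ge1/e$. We claim none
of these as new. They too separate $p_h<p^*$ from $p_h\ge p^*$. They estimate
$S(p_h)$ differently in each case, and finish numerically at one value of $c$.
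To reach Theorem~\ref{thm:hinge} along that route, one needs both estimates, a
monotonicity step to replace $\mu$ by its lower bound, and a further argument
for the restriction $z\le-2c$.

The reduction of \citet{ttw} covers many more policies and distributions than
we do. It builds one comparison distribution for underpricing and another for
overpricing, and the ratio must then be minimized over the resulting families.

The saving here comes from drawing the chord through the two prices being
compared. This makes \eqref{eq:ratio} an identity, valid for either order of
the prices, so $S(p_h)$ never has to be estimated. We also need neither a
first-order condition at $p^*$ nor unimodality of $\R$.

\section{Quantile pricing loss function}

\begin{definition}[\citealp{biggs}]
For $0<\tau<1$, a proposed price $\pi\ge0$ incurs the quantile loss
\[
L^q_\tau(\pi,Y,P)=\frac{Y\,[(1-\tau)(P-\pi)^++\tau(\pi-P)^+]}{\phi(P|X)}.
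\]
\end{definition}

\subsection{Characterization of the pricing policy}

Let $p_q$ minimize the expected quantile loss. The next condition is again due
to Biggs. It does not depend on the unit of money.

\begin{lemma}\label{lem:quant}
$\int_0^{p_q}S(v)\,dv=(1-\tau)\mu$. Equivalently,
\begin{equation}\label{eq:balance}
\tau\int_0^{p_q}S(v)\,dv=(1-\tau)\int_{p_q}^\infty S(v)\,dv.
\end{equation}
\end{lemma}

\begin{proof}
The expected loss is $\int_0^\infty S(p)[(\pi-p)^++(1-\tau)(p-\pi)]\,dp$. It is
convex in $\pi$, with derivative $\int_0^\pi S(p)\,dp-(1-\tau)\mu$.
\end{proof}

\subsection{Expected revenue bounds}

\begin{theorem}\label{thm:quant}
For $0<\tau<1$, we have $\R(p_q)/\R(p^*)\ge\min\{C(\tau),1-\tau\}$, where
\[
C(\tau)=\inf_{\tau<z\le1}\frac{z\tau(\ln z+1)-z^2}{\tau-z}
=\inf_{\tau<z\le1}z\left(1+\frac{\tau\ln(1/z)}{z-\tau}\right).
\]
\end{theorem}

Theorem 2 of \citet{biggs} has $B(1-\tau)$ in place of $1-\tau$, so it follows
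from $B(1-\tau)\le1-\tau$. For this loss we do distinguish the two orders of
the prices. The improvement is in the case $p_q<p^*$. The case $p_q>p^*$ is
Biggs's computation, shortened by the choice of unit.

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Write $p=p_q$. We have $S(p)>0$, since $\int_p^\infty S=\tau\mu>0$. If $p=p^*$
the ratio is $1$, and if $S(p)=1$ then
$\R(p)=(1-\tau)\mu\ge(1-\tau)\R(p^*)$. Otherwise, use the unit of
Lemma~\ref{lem:unit}.

Suppose $p<p^*$. Then $\int_0^pS\le K(1-e^{-p})$ and
$\int_p^\infty S\ge K(e^{-p}-e^{-p^*})$. Substituting into \eqref{eq:balance}
gives $1-e^{-p}\ge(1-\tau)(1-e^{-p^*})$. Since
$\rho(x)/(1-e^{-x})=x/(e^x-1)$ is decreasing,
\[
\frac{\rho(p)}{\rho(p^*)}\ge\frac{1-e^{-p}}{1-e^{-p^*}}\ge1-\tau.
\]

Suppose $p>p^*$. Then $\int_p^\infty S\le Ke^{-p}$ and, as $S\ge S(p^*)$ on
$[0,p^*]$, also $\int_0^pS\ge K(p^*e^{-p^*}+e^{-p^*}-e^{-p})$. Put
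$z=e^{p^*-p}<1$. Substituting into \eqref{eq:balance} gives
$\tau(1+p^*)\le z$. Thus $z>\tau$, and
\[
\frac{\rho(p)}{\rho(p^*)}=z\left(1+\frac{\ln(1/z)}{p^*}\right)
\ge z\left(1+\frac{\tau\ln(1/z)}{z-\tau}\right)\ge C(\tau).\qedhere
\]
\end{proof}

\section{Tightness of bounds}

The worst cases are the shifted exponentials, truncated exponentials and point
masses used by \citet{biggs}. We do not need to find their optimal prices,
because $\R(p^*)\ge\R(t)$ for every $t$.

\begin{lemma}\label{lem:tight}
For every $0<c\le1$ and $0<\tau<1$, the bounds in Theorems~\ref{thm:hinge}
and~\ref{thm:quant} equal the infima of the revenue ratios over all
distributions satisfying Assumption~\ref{as:lc}.
\end{lemma}

\begin{proof}
Let $Z$ be exponential with mean $1$, and let $t>0$.

\emph{Hinge loss.} For $V=\min\{Z,t\}$ we have $\mu=1-e^{-t}<t$ and $\R=\rho$
on $[0,t]$. For $V=t+Z$ we have $\mu=1+t$ and $\R\le e^t\rho$, with equality at
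$t$. In both cases $\R(p_h)/\R(p^*)\le\rho(c\mu)/\rho(t)$. These are the
expressions in \eqref{eq:AB}.

\emph{Quantile loss.} A constant valuation gives the ratio $1-\tau$. For
$\tau<z\le1$, take $V=t+Z$ with $t=(z-\tau)/\tau$. Then $\tau\mu=z$, so
$p_q=t+\ln(1/z)$ and $S(p_q)=z$. The ratio is therefore at most
$\R(p_q)/\R(t)=z(1+\ln(1/z)/t)$, the expression defining $C(\tau)$.
\end{proof}

The guarantee in \citet{biggs} for the quantile loss is $0.749$, below that for
the hinge loss. The exact worst cases are in the opposite order. The arithmetic
is in Appendix~\ref{app}.

\begin{corollary}\label{cor:numbers}
The quantile loss with $\tau=0.225$ guarantees a revenue ratio of $0.775$. The
worst-case ratio of the hinge loss is below $0.772$ for every $0<c\le1$.
\end{corollary}

\section{Conclusion}

We have proved the revenue guarantees for both pricing losses by fitting one
exponential to the survival function at the prescribed and optimal prices. For
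the hinge loss, this reduces the theorem to the inequalities
$1-e^{-p^*}\le\mu\le1+p^*$, whose two sides are the means of the two worst-case
families. For the quantile loss, it gives the exact worst-case ratio for every
value of the parameter.

\appendix
\section{Auxiliary proofs}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:numbers}]
Multiplying by $z-\tau$, we see that $C(\tau)\ge1-\tau$ provided
\[
\tau z\ln(1/z)+z^2-z+\tau(1-\tau)\ge0\qquad\text{for }\tau<z\le1.
\]
The tangent at $z=1/2$ gives $\ln(1/z)\ge1+\ln2-2z\ge1.693-2z$. For
$\tau=0.225$, the left side is therefore at least
$0.55z^2-0.619075z+0.174375$. This quadratic is positive, because
$0.619075^2<0.3833<0.383625=4(0.55)(0.174375)$. Theorem~\ref{thm:quant} now
gives the ratio $0.775$.

For the hinge loss we use Lemma~\ref{lem:tight} and \eqref{eq:AB}. If
$c\le0.824$, taking $e^{-t}=0.65$ gives
\[
B(c)\le\frac{\rho(0.35c)}{0.65\ln(1/0.65)}
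\le\frac{\rho(0.2884)}{0.65\ln(1/0.65)}<\frac{0.21615}{0.28}<0.772.
\]
If $c\ge0.824$, taking $t=2$ gives
$A(c)\le\rho(3c)/\rho(2)\le1.236\,e^{-0.472}<0.772$.
\end{proof}

\end{document}
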